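# Truthful Reports and Near-Optimal Sensor Self-Placement in Low-Rank Fields without Ground Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**—In community sensing, sensor owners decide both where to measure and what to report. Rewarding agreement with peers can make reports truthful, but it draws sensors together, while a good map needs them spread out. We give a payment rule, the *Committee Truth Serum*, that serves both purposes. It uses only the reports and one integer $d$, and needs no ground truth, prior, spatial model or sensor positions. We assume independent rounds, conditionally independent sensors, and risk-neutral agents who each keep one site and one reporting rule. Truthful reporting is then dominant in every field. If the field has rank $d$ and $n>2d$ agents choose from the same sites, every trembling-hand perfect equilibrium has worst-site prediction variance within a factor $n/(n-2d)$ of the best central placement. For fields of higher rank, we bound the map error of every profile with positive expected score that no two agents can improve. For binary reports, a version of the rule takes $2d+2$ rounds. With fewer rounds, every dominantly truthful rule that sees only reports has, in some field of rank $d$, a perfect equilibrium that leaves part of the field unobserved.

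**Index Terms**—Mechanism design, peer prediction, community sensing, sensor placement, optimal experimental design.

## 1 INTRODUCTION

A detailed map of urban air pollution needs more sensors than a public authority can install. Community sensing leaves this work to individuals, who are paid by a center. The center cannot check their readings. Often it also does not know which places they can reach, or how informative a sensor would be there.

Faltings, Li and Jurca [7] proposed that a single payment rule should solve both problems: it should reward accurate reports, and it should lead the community to place its sensors well. They showed that their Peer Truth Serum attracts an agent to places where it expects to correct the map. This describes one agent's choice. It does not say whether the network that results from everyone's choices is any good.

There is a basic obstacle. Without ground truth, a report earns credit by being *correlated* with other reports. Its value for the map comes from the part that other reports do *not* already explain. Section 3 shows that both the Peer Truth Serum and the later determinant mechanism of Kong [15] can send every sensor to the same place.

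We overcome this obstacle by comparing two groups of agents rather than two agents. The score is high when each group, taken as a whole, captures $d$ independent aspects of the environment that the other group confirms. We work in the usual multi-task model of peer prediction: rounds are independent, sensors are independent given the state, and each agent applies one reporting rule throughout. We add a free choice of site. The results are as follows.

- Truthful reporting is dominant for every field and every finite set of values (Proposition 3).
- Let the field have rank $d$, and let $n>2d$ agents share the same sites. Every perfect equilibrium has prediction variance at most $d/(n-2d)$ at every site. A planner who knows the field and controls all sensors cannot get below $d/n$ (Theorem 1). The price of anarchy over perfect equilibria thus tends to one.
- In a field of rank $d$, let agents privately know which sites they can reach, and let them fall into classes of at least $k>2d$ statistically identical agents. Every perfect equilibrium has D-efficiency at least $1-2d/k$ against a planner who sees this private information (Theorem 2).
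- In a field of higher rank with $n\ge4d$ agents and shared sites, every profile with positive expected score that no two agents can improve has map error at most $d/(n-2d)$, plus a multiple of the distance to rank $d$ (Theorem 3).
- For binary reports, $2d+2$ rounds suffice. No dominantly truthful rule that sees only reports can keep every field of rank $d$ covered in all perfect equilibria with fewer rounds (Theorem 4).

To our knowledge, no earlier mechanism guarantees both truthfulness and near-optimal placement without ground truth or a model.

Section 2 defines the setting and Section 3 reviews earlier schemes. Section 4 introduces the mechanism, and Section 5 analyzes the placements it produces. An example and the lower bound follow in Sections 6 and 7.

## 2 THE SETTING

There are $n$ agents, a finite set $X$ of *sites*, and a set $V=\{1,\dots,N\}$ of pollution levels, with $N\ge2$. A site stands for a location together with a type of sensor. In each round, a state $\theta$ is drawn independently from a fixed distribution. A sensor at $x$ observes $v$ with probability $P_x(v\mid\theta)$. Different sensors are independent given $\theta$, even if they share a site. We call these data a *field*.

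Let $R_x(v)=E\,P_x(v\mid\theta)$ be the long-run frequency of $v$ at $x$, and put

$$a_{x,v}=\frac{P_x(v\mid\theta)-R_x(v)}{\sqrt{R_x(v)}},$$

with $a_{x,v}=0$ if $R_x(v)=0$. These functions of $\theta$ span a finite-dimensional space $H$ with inner product $E[fg]$. We fix an orthonormal basis $\xi=(\xi_1,\xi_2,\dots)$ of $H$ and write elements of $H$ as column vectors. Then $E\xi=0$, $E\xi\xi^T=\mathrm{Id}$, and

$$P_x(v\mid\theta)=R_x(v)+\sqrt{R_x(v)}\;a_{x,v}^T\xi. \tag{1}$$

*Definition 1:* The *rank* of the field is $\dim H$. The *information matrix* of site $x$ is $G_x=\sum_v a_{x,v}a_{x,v}^T$.

The matrix $G_x$ is the Fisher information of one reading about $\xi$ at $\xi=0$. The rank is at most $d$ if, for instance, the probabilities depend affinely on the strengths of $d$ emission sources, or if there are $d+1$ possible states.

### 2.1 Strategies and equilibria

A pure strategy consists of a site and a *reporting rule* $M(s\mid v)$, the probability of reporting $s$ after observing $v$. The agent keeps both for all rounds and applies the rule independently in each. Agents maximize their expected payment. Unless stated otherwise, every agent can use every site.

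The reports of agent $i$ under a pure strategy have their own frequencies $R_i(s)$, vectors $a_{i,s}\in H$ and information matrix $G_i$, defined as above. A mixed strategy is drawn once, privately and independently of other agents, and then $G_i$ denotes the expected matrix. The *total information* of a profile is $F=\sum_iG_i$.

To define equilibria we allow any finite set of rules that includes the truthful one. A profile is *$\epsilon$-perfect* if each agent gives positive probability to all its strategies, and total probability at most $\epsilon$ to those that are not best responses. A limit of such profiles as $\epsilon\to0$ is a (trembling-hand) *perfect equilibrium*. Every finite game has one [24]. Some refinement of this kind is needed, since peer mechanisms typically also have equilibria in which everyone reports a constant.

### 2.2 The quality of a placement

*Definition 2:* The *prediction variance* and the *map error* at site $x$ are

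$$\mathrm{var}_x(F)=\operatorname{tr}(G_xF^{-1}),\qquad \mathrm{err}_x(F)=\operatorname{tr}\big(G_x(\mathrm{Id}+F)^{-1}\big),$$

where $\mathrm{var}_x=\infty$ if $F$ is singular. In rank $d$, the *D-efficiency* of $F$ against $F^*$ is $(\det F/\det F^*)^{1/d}$.

These are standard criteria of optimal design [14], [3], and all our optimality claims refer to them. Clearly $\mathrm{err}_x\le\mathrm{var}_x$. They have a direct meaning for the map.

*Proposition 1:* Given the model (1) and the sites and rules in use, one round of reports yields a map $\hat P$ such that, for every $x$,

$$E\sum_{v:R_x(v)>0}\frac{(\hat P_x(v)-P_x(v\mid\theta))^2}{R_x(v)}\le \mathrm{err}_x(F).$$

*Proof:* If agent $i$ reports $s$, put $z_i=a_{i,s}/\sqrt{R_i(s)}$. Since $\sum_s\sqrt{R_i(s)}\,a_{i,s}=0$, we have $E[z_i\mid\theta]=G_i\xi$ and $Ez_iz_i^T=G_i$. The vectors $e_i=z_i-G_i\xi$ are uncorrelated with each other and with $\xi$, and $Ee_ie_i^T=G_i-G_i^2\preceq G_i$.

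Let $\hat\xi=(\mathrm{Id}+F)^{-1}\sum_iz_i$. Then $\hat\xi-\xi=(\mathrm{Id}+F)^{-1}(\sum_ie_i-\xi)$ has second moment at most $(\mathrm{Id}+F)^{-1}$. Substitute $\hat\xi$ for $\xi$ in (1). □

As in [7], drawing the map is the job of an environmental model. The payments will not use that model.

## 3 EARLIER INCENTIVE SCHEMES

### 3.1 Schemes for truthful reports

Peer prediction [22] scores a report against that of another agent, using known beliefs. The Peer Truth Serum [7], [6] pays $1/R_x(v)$ when the report $v$ matches a reference value. Give it the correct frequencies and an ideal reference, namely a second honest reading at the same site. A truthful agent at $x$ then expects

$$\sum_v \frac{E\,P_x(v\mid\theta)^2}{R_x(v)}=1+\operatorname{tr}G_x .$$

This does not depend on where the other agents are. In our setting, all truthful agents therefore choose the site with the largest trace.

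Multi-task mechanisms [5], [25], [23], [17] replace knowledge of beliefs by statistics over several rounds. Kong's Determinant Mutual Information (DMI) mechanism [15] makes truthfulness dominant with only $2N$ rounds. Aznag et al. [1] study the number of rounds that such two-agent schemes need, and also allow it to be random. Chen et al. [4] use a related Gram determinant to score datasets. In all this work, the signals that agents observe are given.

Suppose instead that agents choose their sites. For binary values, put $f_x=P_x(2\mid\theta)-R_x(2)$. DMI pays two agents at $x$ and $y$ in proportion to $(f_x^Tf_y)^2$. By the Cauchy–Schwarz inequality, everyone gets the highest possible payment when all sit at a site with the largest $\|f_x\|$.

Gao et al. [9] show that a choice of signals can undermine peer prediction. Kong and Schoenebeck [16] handle such a choice when the signals form a known hierarchy of expertise.

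### 3.2 Schemes for placement

Central sensor placement assumes a known model [18]. The theorem of Kiefer and Wolfowitz [14] links maximal $\det F$ to minimal worst-site variance. Local search on $\det F$ reaches D-efficiency $1-O(d/n)$ [20], [19]. Among strategic models, Cai et al. [2] elicit effort for a regression whose design is chosen by the center. Huang et al. [13] obtain D-optimal equilibria among agents who value the fitted model and do not misreport.

One would like simply to pay $\det F$. But $F$ describes how the reports relate to a state that nobody observes. We construct a substitute that can be estimated without bias from reports alone, and prove that its equilibria are nearly optimal for $F$.

## 4 THE COMMITTEE TRUTH SERUM

*Definition 3:* The *Committee Truth Serum* (CTS) of order $d\ge1$, for $n>2d$ agents, is the following rule.

1. Secretly draw two disjoint sets $I,J$ of $d$ agents each, and a value $v_i$ for each $i\in I\cup J$, all uniformly at random.
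2. From the first $d+1$ rounds, form the square matrix $Y_I$ with one column per round. Its first row consists of ones. Its row for $i\in I$ has a one where $i$ reported $v_i$, and zeros elsewhere. Form $Y_J$ likewise, and put $Z=\det Y_I\det Y_J/(d+1)!$.
3. Compute $Z'$ in the same way from the next $d+1$ rounds. If $ZZ'=0$, the score is $\tau=0$.
4. Otherwise, for each $i\in I\cup J$ in turn, count the number $W_i$ of further rounds up to and including the next report of $v_i$ by $i$. The score is $\tau=N^{2d}ZZ'\prod_iW_i$.

Every agent is paid $c_0+c_1\tau$, for constants $c_0$ and $c_1>0$.

Multiplying two independent determinant estimates is Kong's device [15]. Here the rows belong to different agents, and this is what penalizes redundancy. The waiting times supply the weights $1/R$ of the Peer Truth Serum by inverse sampling [11].

### 4.1 The expected score

Given positive semidefinite matrices $G_i$, take independent, finitely supported random vectors $u_i$ with $Eu_iu_i^T=G_i$. Let $U_I$ be the matrix with columns $u_i$, $i\in I$. For disjoint sets of equal size, define

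$$D(I,J)=E\det(U_J^TU_I)^2 .$$

The determinant is linear in each $u_i$. Hence $D(I,J)=D(J,I)$ depends only on the matrices $G_i$, $i\in I\cup J$, and is linear in each of them. The same observation underlies the mixed characteristic polynomials of [21].

For a set $S$ of agents, let $\Phi_S$ be the sum of $D(I,J)$ over ordered pairs of disjoint $d$-element subsets of $S$. Write $\Phi$ when $S$ contains all agents, and $\Phi_{-i}$ when only $i$ is missing. Define a positive semidefinite matrix $K_S$ by

$$a^TK_Sa=\sum_{I',J}E\det\big(U_J^T[U_{I'},a]\big)^2,$$

where $I',J\subseteq S$ are disjoint, $|I'|=d-1$ and $|J|=d$. For $i\notin S$,

$$\Phi_{S+i}=\Phi_S+2\operatorname{tr}(G_iK_S). \tag{2}$$

*Proposition 2:* In every field and for every profile, $E\tau=\Phi\big/\big[\binom nd\binom{n-d}d\big]$. The expected number of rounds is at most $2(d+1)^2$.

*Proof:* Fix pure strategies, the sets $I,J$ and the values $v_i$. Write $R_i=R_i(v_i)$ and $a_i=a_{i,v_i}$. Let $y_I,y_J$ be the columns of $Y_I,Y_J$ from one round. Expanding both determinants and using independence of the rounds gives $EZ=\det E[y_Iy_J^T]$.

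Eliminating the first row and column leaves the covariance matrix of the indicators. Since $I$ and $J$ are disjoint, conditional independence shows that its entries are $\sqrt{R_iR_j}\,a_i^Ta_j$. Thus

$$E[ZZ']=\det\big[a_i^Ta_j\big]_{i\in I,j\in J}^2\prod_{i\in I\cup J}R_i .$$

If some $R_i=0$, then both $\tau$ and this determinant vanish. Otherwise the $W_i$ are independent of each other and of $ZZ'$, and $EW_i=1/R_i$. In both cases the expected score is $N^{2d}\det[a_i^Ta_j]^2$. Its average over the values is $D(I,J)$, as we see by taking $u_i=\sqrt N\,a_{i,v_i}$. Linearity extends the formula to mixed strategies.

Step 4 is reached only if $i$ reported $v_i$ in the first $d+1$ rounds, which has probability at most $(d+1)R_i$. So each of the $2d$ waits adds at most $d+1$ rounds in expectation. □

We may therefore treat $\Phi$ as every agent's payoff.

### 4.2 Truthfulness

*Proposition 3:* In every field, at every site, and whatever the other agents do, no reporting rule earns more than the truthful one.

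*Proof:* Let $R,a_v,G_x$ belong to truthful reporting at $x$, and $R',a'_s,G'$ to a rule $M$. If $R'(s)>0$, then

$$a'_s=\sum_vM(s\mid v)\sqrt{R(v)/R'(s)}\;a_v .$$

Since $\sum_vM(s\mid v)R(v)=R'(s)$, Cauchy–Schwarz gives $(z^Ta'_s)^2\le\sum_vM(s\mid v)(z^Ta_v)^2$ for every $z$. Summing over $s$ shows $G'\preceq G_x$. The claim follows from (2), because $K_{-i}\succeq0$. □

As with DMI, a relabeling of the values ties with truthful reporting.

### 4.3 A fixed-length version

For binary values we can set every $v_i=2$, omit step 4 and use $\tau=ZZ'$. This version has bounded payments and takes exactly $2d+2$ rounds. For $d=1$ it is DMI on a random pair.

By the proof of Proposition 2, its expected score is proportional to $\Phi$ computed from the matrices $\tilde G_x=4f_xf_x^T$. These are the information matrices obtained by replacing the variance $R_x(1)R_x(2)$ with its upper bound $1/4$. A reporting rule multiplies $f_x$ by a number in $[-1,1]$, so it can only decrease $\tilde G_x$. Proposition 3 and all of Section 5 therefore hold for this version, with $\tilde G$ in place of $G$ and the same proofs.

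## 5 SENSOR SELF-SELECTION

By (2), agent $i$ seeks the site that maximizes $\operatorname{tr}(G_xK_{-i})$. We show that this quantity is large wherever the other sensors predict poorly. When $\Phi>0$, we call

$$\ell_i=1-\Phi_{-i}/\Phi=2\operatorname{tr}(G_iK_{-i})/\Phi$$

the *share* of agent $i$. Each term of $\Phi$ involves $2d$ agents, so

$$\sum_i\ell_i=2d. \tag{3}$$

### 5.1 Marginal payments bound prediction errors

We use the freedom to choose the distributions of the $u_i$. For any $G\succeq0$ and symmetric $K$, there is a finitely supported $u$ with

$$Euu^T=G\quad\text{and}\quad u^TKu=\operatorname{tr}(GK)\ \text{ with probability one.} \tag{4}$$

Indeed, take $u=G^{1/2}\sum_k\pm e_k$, where the signs are independent and fair and the $e_k$ form an orthonormal eigenbasis of $G^{1/2}KG^{1/2}$.

*Proposition 4:* Let $\Phi_S>0$ and $F_S=\sum_{i\in S}G_i$. There is a matrix $T$ such that, for all $a,b,z\in H$,

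$$(z^TTa)^2\le (z^TF_Sz)\,\frac{a^TK_Sa}{\Phi_S}, \tag{5}$$

$$\big(b^T(a-Ta)\big)^2\le\frac1{\Phi_S}\sum_{I,J}E\det\big([U_J,b]^T[U_I,a]\big)^2, \tag{6}$$

where the sum is over disjoint $d$-element subsets of $S$. If the field has rank $d$, then $F_S$ is nonsingular and

$$K_S\succeq\Phi_SF_S^{-1}. \tag{7}$$

*Proof:* For each $i\in S$, choose $u_i$ by (4) with $K=K_{S-i}$. This is not circular, because $K_{S-i}$ depends only on the matrices $G_j$. Write $C=U_J^TU_I$ and define

$$T=\frac1{\Phi_S}\sum_{I,J}E\big[\det C\cdot U_I\operatorname{adj}(C)\,U_J^T\big].$$

The formula for a bordered determinant reads

$$\det\big([U_J,b]^T[U_I,a]\big)=(b^Ta)\det C-b^TU_I\operatorname{adj}(C)U_J^Ta .$$

Multiply by $\det C$, sum over $I,J$ and take expectations. The right side becomes $\Phi_S\,b^T(a-Ta)$. Cauchy–Schwarz on the left side gives (6).

For (5), fix $J$ and the values of all the $u_i$. Put $\alpha=U_J^Ta$, $y_i=U_J^Tu_i$ for $i\in S\setminus J$, and $A=\sum_{i\in S\setminus J}y_iy_i^T$. Let $C_{i\to a}$ be $C$ with $u_i$ replaced by $a$. The Cauchy–Binet formula gives

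$$\varphi_J:=\sum_I(\det C)^2=\det A,$$

$$\kappa_J:=\sum_{I'}\det\big(U_J^T[U_{I'},a]\big)^2=\alpha^T\operatorname{adj}(A)\,\alpha,$$

$$c_{iJ}:=\sum_{I\ni i}\det C\,\det C_{i\to a}=y_i^T\operatorname{adj}(A)\,\alpha .$$

The second line is the expansion of $\det(A+\alpha\alpha^T)-\det A$, and the third is its polarization. Since $\operatorname{adj}(A)A\operatorname{adj}(A)=\det A\cdot\operatorname{adj}(A)$, we get $\sum_ic_{iJ}^2=\varphi_J\kappa_J$.

Let $q=\sum_{i\in S}(z^Tu_i)^2$. Cramer's rule and two applications of Cauchy–Schwarz give

$$\Phi_S\,|z^TTa|=\Big|E\sum_J\sum_{i\in S\setminus J}(z^Tu_i)\,c_{iJ}\Big|\le E\sum_J\sqrt{q\varphi_J\kappa_J}\le\Big(E\Big[q\sum_J\varphi_J\Big]\Big)^{1/2}(a^TK_Sa)^{1/2}.$$

By the choice of $u_i$ and by (2),

$$E\Big[\sum_J\varphi_J\,\Big|\,u_i\Big]=\Phi_{S-i}+2u_i^TK_{S-i}u_i=\Phi_S .$$

Hence $E[q\sum_J\varphi_J]=\Phi_S\,z^TF_Sz$, which proves (5).

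In rank $d$, the right side of (6) is zero, so $T=\mathrm{Id}$. Taking $z=a$ in (5) shows that $F_S$ is nonsingular. Taking $z=F_S^{-1}a$ then gives (7). □

Averaging interpolation formulas with squared determinants as weights is a known technique in matrix approximation [26]. The choice (4) is what lets us apply it here without loss to mixed strategies and to sensors with many values.

### 5.2 Fields of rank $d$

*Theorem 1:* Let the field have rank $d$, and let $n>2d$ agents be paid by CTS of order $d$. In every perfect equilibrium, and in every Nash equilibrium with $\Phi>0$,

$$\max_x\mathrm{var}_x(F)\le\frac d{n-2d}.$$

Every profile of $n$ agents, with total information $F^*$, satisfies $\max_x\mathrm{var}_x(F^*)\ge d/n$, and the equilibrium has D-efficiency at least $1-2d/n$ against it. Moreover, every strategy used in a perfect equilibrium has the same information matrix as truthful reporting at its site.

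*Proof:* Consider a profile with $\Phi>0$ in which each agent plays a best response with probability at least $1-\epsilon$. For all $i$ and $x$,

$$(1-\epsilon)\operatorname{tr}(G_xK_{-i})\le\operatorname{tr}(G_iK_{-i})=\ell_i\Phi/2 .$$

If $\ell_i<1$, then $\Phi_{-i}=(1-\ell_i)\Phi>0$, and (7) gives $K_{-i}\succeq\Phi_{-i}F_{-i}^{-1}\succeq\Phi_{-i}F^{-1}$. Therefore

$$(1-\epsilon)\operatorname{tr}(G_xF^{-1})\le\frac{\ell_i}{2(1-\ell_i)}. \tag{8}$$

By (3), some agent has $\ell_i\le2d/n$. For this agent the right side is at most $d/(n-2d)$. Setting $\epsilon=0$ covers Nash equilibria with $\Phi>0$.

In an $\epsilon$-perfect profile, every $G_i$ is positive definite, because $\sum_xG_x$ is. Then every $D(I,J)$ is positive, so (8) applies. It implies $\sum_xG_x\preceq cF$ with a constant $c$ that is the same for all $\epsilon\le1/2$. Thus $F$ stays nonsingular as $\epsilon\to0$, and the bound passes to the limit.

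In these profiles (7) also gives $K_{-i}\succ0$ for every $i$. A strategy at $x$ with matrix $G'\ne G_x$ is then strictly worse than truthful reporting, so its probability tends to zero.

Finally, let $F^*=\sum_iG_i^*$. Each $G_i^*$ is bounded by an average of the $G_x$. If $F^*$ is nonsingular, then $d=\sum_i\operatorname{tr}(G_i^*F^{*-1})\le n\max_x\mathrm{var}_x(F^*)$. The inequality of arithmetic and geometric means gives

$$\Big(\frac{\det F^*}{\det F}\Big)^{1/d}\le\frac{\operatorname{tr}(F^*F^{-1})}d\le\frac n{n-2d}. \tag{9}$$

□

Agents need not coordinate to reach such an equilibrium. Starting from any pure profile with $\Phi>0$, every sequence of profitable individual moves increases $\Phi$. It therefore ends in a Nash equilibrium covered by the theorem.

### 5.3 Agents with private capabilities

A central concern in [7] is that only the agents know what they can measure. Let each agent privately and independently draw a nonempty *menu* of sites, from which it must choose. A strategy now assigns a site and a rule to each menu, and $G_i$ is also averaged over the menu. Agents with the same menu distribution form a *class*. Fixed menus are a special case. We take $X$ to be the set of sites that can occur in some menu.

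*Theorem 2:* Let the field have rank $d$, and let every class have at least $k>2d$ members. Let $F^*$ be the expected total information achieved by any planner who sees all menus and assigns sites from them. Under CTS of order $d$, every perfect equilibrium, and every Nash equilibrium with $\Phi>0$, has D-efficiency at least $1-2d/k$ against $F^*$.

*Proof:* The menus are independent, so the payoff is still $\Phi$. Let $G_j^*$ be the expected matrix of agent $j$ under the planner. Any member of $j$'s class can attain $G_j^*$ alone, by copying the conditional distribution of $j$'s assignment given $j$'s menu. So (8) holds with $G_j^*$ in place of $G_x$, for every $i$ in that class with $\ell_i<1$.

A class with $n_c$ members and total share $L_c$ has a member with $\ell_i\le L_c/n_c\le2d/k$. For each $j$ in the class, it follows that

$$(1-\epsilon)\operatorname{tr}(G_j^*F^{-1})\le\frac{L_c}{2n_c}\cdot\frac k{k-2d}.$$

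Summing over all agents and using (3) gives $(1-\epsilon)\operatorname{tr}(F^*F^{-1})\le dk/(k-2d)$. The first inequality in (9) then yields the claim.

For perfect equilibria, two checks remain. First, $\epsilon$-perfect profiles have $\Phi>0$. To see this, choose a basis of $H$ among the $a_{x,v}$. Each basis vector is available to more than $2d$ agents, so there are two disjoint sets of $d$ agents that each supply the basis with positive probability. Second, $F$ stays nonsingular in the limit. This follows from the trace bound applied to a planner who chooses uniformly from each menu, whose $F^*$ is nonsingular. □

### 5.4 Fields of higher rank

Real fields have low rank only approximately. We measure the distance to rank $d$ by

$$w_d=\min_\Pi\max_x\operatorname{tr}\big(G_x(\mathrm{Id}-\Pi)\big),$$

where $\Pi$ ranges over orthogonal projections of rank $d$.

Individual moves no longer suffice here. Take $d=1$ and two independent binary sites. It is a Nash equilibrium for everyone to sit at the weaker site, however weak it is, since nobody could confirm a lone visitor to the other. Joint moves by two agents remove this obstacle. Call a profile *pairwise stable* if $\Phi>0$ and no set of one or two agents can increase $\Phi$ by changing strategies.

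*Theorem 3:* Let the field have rank at least $d$, and let $n\ge4d$ agents with shared sites be paid by CTS of order $d$. A truthful pairwise stable profile exists, and every pairwise stable profile satisfies

$$\max_x\mathrm{err}_x(F)\le\frac d{n-2d}+7d^2\sqrt{Nn}\;w_d .$$

*Proof:* Choose $d$ linearly independent vectors $a_{x,v}$, and for each of them put two truthful agents at its site. This gives $\Phi>0$. By Proposition 3, the maximum of $\Phi$ is attained by a truthful pure profile, which is pairwise stable.

Now take any pairwise stable profile. Choose $i$ with $\ell_i\le2d/n$, let $S$ be the set of the other agents, and put $\rho=d/(n-2d)$. Then $\Phi_S\ge\Phi(n-2d)/n$. Since $i$ has no profitable move,

$$\operatorname{tr}(G_xK_S)\le\rho\,\Phi_S\quad\text{for all }x. \tag{10}$$

*Step 1: moves by two agents.* For sites $x,y$, possibly equal, let $\Gamma_S=\sum D(I'+x,J'+y)$. The sum is over disjoint $(d-1)$-element subsets of $S$, and $x,y$ denote two additional truthful sensors. If $i$ moves to $x$ and $j\in S$ moves to $y$, the new payoff is at least $\Phi_{S-j}+2\Gamma_{S-j}$. Stability gives

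$$2\Gamma_{S-j}\le\Phi-\Phi_{S-j}\le(\ell_i+\ell_j)\Phi .$$

Sum over $j\in S$. Each term of $\Gamma_S$ is counted $n-2d+1$ times, and the right sides add up to at most $4d\Phi$. Hence

$$(n-2d)(n-2d+1)\,\Gamma_S\le2dn\,\Phi_S. \tag{11}$$

*Step 2: determinants of size $d+1$.* Let $\Pi$ attain $w_d$. Every sensor's matrix $G$ satisfies $\operatorname{tr}(G(\mathrm{Id}-\Pi))\le w_d$. So by (4), we may evaluate $D$ with vectors that always satisfy $\|(\mathrm{Id}-\Pi)u\|^2\le w_d$.

For disjoint sets $A,B$ of $d+1$ sensors, $U_B^TU_A$ then differs from the singular matrix $U_B^T\Pi U_A$ by at most $(d+1)w_d$ in operator norm. This bounds its smallest singular value. The squared product of the other $d$ singular values is at most the sum of the squared $d\times d$ minors. Taking expectations,

$$D(A,B)\le(d+1)^2w_d^2\sum_{p\in A,\,q\in B}D(A-p,B-q).$$

This step adapts the maximal-volume argument of Goreinov and Tyrtyshnikov [10].

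Apply it to $A=I+x$ and $B=J+y$, and sum over disjoint $d$-element sets $I,J\subseteq S$. The sum on the right splits into four parts:

- Removing $x$ and $y$ gives $\Phi_S$.
- Removing $y$ and a member of $I$ gives $(n-2d)\operatorname{tr}(G_xK_S)\le d\,\Phi_S$, by (10).
- Removing $x$ and a member of $J$ likewise gives at most $d\,\Phi_S$.
- Removing one member each of $I$ and $J$ gives the left side of (11).

Since $1+2d+2dn\le3dn$, we obtain

$$\frac1{\Phi_S}\sum_{I,J}D(I+x,J+y)\le\beta^2,\qquad\beta=(d+1)\sqrt{3dn}\;w_d. \tag{12}$$

*Step 3: the map error.* Fix $x$. Let $T$ come from Proposition 4, and write $a_v=a_{x,v}$ and $r_v=a_v-Ta_v$. Sum (6) over $a=a_v$ and $b=a_{y,v'}$, and use (12). This gives

$$\sum_vr_v^TG_yr_v\le\beta^2\ \text{ for every }y,\qquad\text{and hence}\qquad\sum_vr_v^TF_Sr_v\le n\beta^2 .$$

Since (5) holds for all $z$, we can write $Ta_v=F_S^{1/2}h_v$ with $\|h_v\|^2\le a_v^TK_Sa_v/\Phi_S$. By (10), $\sum_v\|h_v\|^2\le\rho$. Cauchy–Schwarz now gives

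$$\sum_v\|r_v\|^2=\sum_va_v^Tr_v-\sum_vh_v^TF_S^{1/2}r_v\le\sqrt N\,\beta+\sqrt{\rho n}\,\beta .$$

From $a_v=F_S^{1/2}h_v+r_v$ we also get, for every $z$,

$$(z^Ta_v)^2\le\big(z^T(\mathrm{Id}+F_S)z\big)\big(\|h_v\|^2+\|r_v\|^2\big).$$

Take $z=(\mathrm{Id}+F_S)^{-1}a_v$, cancel the common factor and sum over $v$. As $F\succeq F_S$ and $\rho n\le2d$,

$$\mathrm{err}_x(F)\le\rho+\big(\sqrt N+\sqrt{2d}\big)\beta .$$

The claim follows from $\sqrt N+\sqrt{2d}\le2\sqrt{Nd}$, $d+1\le2d$ and $4\sqrt3<7$. □

We compare this with what a planner can achieve.

*Proposition 5:* Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of any weighted average $\bar G$ of the $G_x$. If $\lambda_r>0$, every profile of $n$ agents has $\max_x\mathrm{err}_x\ge r/(n+1/\lambda_r)$.

*Proof:* Let $e=\max_x\mathrm{err}_x$ and $B=(\mathrm{Id}+F)^{-1}$, and let $\Pi$ project on the top $r$ eigenvectors of $\bar G$. Then $\lambda_r\operatorname{tr}(\Pi B)\le\operatorname{tr}(\bar GB)\le e$. Also $\operatorname{tr}(\Pi(\mathrm{Id}-B))\le\operatorname{tr}(FB)\le ne$. Adding gives $r\le e/\lambda_r+ne$. □

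Suppose that in Theorem 3 we have $7d\sqrt N\,n^{3/2}w_d\le1$, and that $\lambda_r\ge1/n$. Then the community's error is at most $3d/n$ and the planner's is at least $r/(2n)$. The ratio is at most $6d/r$. If $w_d$ and $\lambda_r$ both decay geometrically over the relevant range, $d$ and $r$ can both be taken of order $\log n$, and the ratio is bounded by a constant.

## 6 EXAMPLE

A town has a main road and a small factory. Their daily states $\xi_1,\xi_2\in\{-1,1\}$ are independent and uniform. There are 100 agents with binary sensors, and three sites.

| Site | Probability of a high reading | Expected Peer Truth Serum payment |
|---|---|---|
| Road | $0.5+0.4\,\xi_1$ | 1.64 |
| Factory | $0.5+0.1\,\xi_2$ | 1.04 |
| Park | $0.5+0.2\,\xi_1+0.05\,\xi_2$ | 1.17 |

Under the Peer Truth Serum with an ideal reference, all agents go to the road. This is also the best-paid equilibrium of DMI. Nothing is learned about the factory.

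Now use CTS of order 2. With $p$ truthful agents at the road and $q$ at the factory, a set $I$ or $J$ contributes only if it has one agent from each. Thus

$$\Phi=0.16^4\;p(p-1)\,q(q-1).$$

The unequal strengths of the two sources affect only the constant, and the maximum is at $p=q=50$. In units of $0.16^4$, an agent at the road then faces the following choice.

| Site | Road | Factory | Park |
|---|---|---|---|
| $\operatorname{tr}(G_xK_{-i})$ | 120050 | 117600 | 59412.5 |

It stays, and by symmetry so does an agent at the factory. The worst-site variance is $1/50$, which is optimal. By Theorem 1, no perfect equilibrium exceeds $1/48$.

## 7 LIMITS ON OTHER MECHANISMS

CTS needs the number $d$, and it needs more rounds as $d$ grows. We show that neither requirement can be dropped for rules of fixed length.

An *$m$-round mechanism* pays each agent a function of the $n\times m$ table of binary reports. It may randomize, with finite expectations. It is *dominantly truthful* if it satisfies Proposition 3. It has a *blind spot at rank $d$* if some field of rank $d$ has a perfect equilibrium in which $F$ is singular and some site has map error 1, the same as with no sensors at all. By Theorem 1, the fixed-length CTS has no blind spot at rank $d$ when $n>2d$.

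*Theorem 4:* A dominantly truthful $m$-round mechanism has a blind spot at rank $d$ in each of the following cases:

(a) $m\le2d+1$;

(b) in some field of rank $d-1$, there is a truthful placement at which each agent earns strictly more than it would by reporting a constant.

*Proof:* Let $P$ be the joint distribution of one round of reports. The expected payment $\mathrm{pay}_i(P)$ is a homogeneous polynomial of degree $m$. Every $P$ arises from truthful reports in some field: let the state be the vector of readings.

An agent can ignore its readings and report from any distribution $Q$. Hence $\mathrm{pay}_i(P)\ge\mathrm{pay}_i(Q\otimes P_{-i})$. Applying this to $P=Q'\otimes P_{-i}$ shows that the right side does not depend on $Q$. The *gain*

$$g_i(P)=\mathrm{pay}_i(P)-\mathrm{pay}_i(Q\otimes P_{-i})$$

is therefore a homogeneous polynomial of degree $m$ that is nonnegative on nonnegative arguments. It vanishes when $i$'s report is independent of the others. Agent $i$ cannot affect the subtracted term, so it maximizes its expected gain. Call $i$ *active* if $g_i$ is not identically zero.

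*Step 1: in case (a), an active agent has positive gain on some mixture of $d$ product distributions.* Suppose that $g_i$ vanishes on all mixtures of $r\ge d$ product distributions. Take strictly positive product distributions $Q_1,\dots,Q_{r+1}$, and put $h(t)=g_i(\sum_jt_jQ_j)$.

Consider a point where $t_j=0$ and all other coordinates are positive. There $h=0$. Also $h\ge0$ in a full neighborhood, because the argument of $g_i$ has strictly positive entries. So $\partial h/\partial t_j=0$ at all such points, and $t_j^2$ divides $h$. This holds for every $j$. Since $m<2(r+1)$, we conclude that $h\equiv0$.

By continuity, $g_i$ vanishes on all mixtures of $r+1$ product distributions. Every $P$ is a mixture of $2^n$ point masses, so induction gives $g_i\equiv0$.

*Step 2: a field of rank $d-1$.* In case (a), parametrize mixtures of $d$ product distributions by weights $p_k$ and probabilities $\mu_{jk}$ of a high reading, for $k\le d$ and $j\le n$. By Step 1, each active gain is a nonzero polynomial in these parameters. Hence there is one mixture $P^*$, with all $p_k>0$, at which all active gains are positive.

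Let the state be $k$ with probability $p_k$, and let site $j$ read high with probability $\mu_{jk}$. Add $d$ sites that indicate the individual states, so that the rank is exactly $d-1$. Placing agent $j$ truthfully at site $j$ produces $P^*$. In case (b), the hypothesis supplies such a field and placement directly.

*Step 3: a site that nobody visits.* Add a site 0 that shows an independent fair coin, now included in the state. The rank becomes $d$.

Restrict each agent to play each strategy at site 0 with probability exactly $\eta$, and each other strategy with probability at least $\epsilon$. This restricted game has a Nash equilibrium. In it, an active agent gains at least $\epsilon^{n-1}g_i(P^*)>0$ from its strategy of Step 2. At site 0 it gains nothing unless another agent is also there, so its expected gain is $O(\eta)$.

Choose $\eta\le\epsilon$ so small that site 0 is strictly worse for every active agent. Inactive agents are indifferent. Each agent's best responses away from site 0 are then best responses overall, and the profile is $O(\epsilon)$-perfect.

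A limit point as $\epsilon\to0$ is a perfect equilibrium in which site 0 is empty. The vectors of site 0 are orthogonal to all others. So $F$ is singular and $\mathrm{err}_0=\operatorname{tr}G_0=1$. □

For two agents and $d=1$, Step 1 reduces to the four-sample lower bound of Aznag et al. [1], who also argue by divisibility. The induction over mixtures follows the classical argument that secant varieties have no equations of low degree (see [12] for background).

## 8 CONCLUSIONS

Faltings, Li and Jurca suggested that one payment rule could govern both the honesty and the placement of a community's sensors. For fields of known rank, this is possible in a strong sense. Truthful reporting is dominant, and every perfect equilibrium is asymptotically as good as central planning, although the center knows nothing else about the field. For fields close to low rank, joint moves by two agents are enough. For binary reports, the number of rounds is the smallest possible.

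Several restrictions remain. We assume independent rounds and sensors that are independent given the state, so an irrelevant signal shared by the agents would count as part of the field. We also assume one reporting rule for all rounds. This is standard in multi-task peer prediction, but it is a real restriction [8]. In particular, an agent who could change its rule could inflate the waiting times in step 4. Measurement costs are not modeled, and optimality refers to the criteria of Definition 2 rather than to every nonlinear estimator.

Finally, the guarantees concern expected payments. The score can be negative, it is unbounded unless the fixed-length version is used, and its mean can be very small compared with its spread. Obtaining the same placements with payments of low variance is the main step toward practical use.
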